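# Weighted Majority with Optimal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic master algorithm predicts binary labels with the help of a pool of $n$ algorithms, one of which makes at most $m$ mistakes. Littlestone and Warmuth showed that weighted voting makes $O(\log n+m)$ mistakes, and binomial weights later gave a sharper bound. We determine the best possible bound, for almost all $n$, whenever $m=O(\log n)$. The smallest pool with which $q$ mistakes can be forced has size $(\theta(m/q)+o(1))\,2^q/\binom{q}{\le m}$, where $\theta$ is a continuous function given by a limit of linear programs. Solutions of these programs supply the weights of a new master, whose mistake bound is exactly optimal for all but an arbitrarily small fraction of pool sizes. We have $\theta=1$ at $(3-\sqrt5)/4$ and $\theta>1$ at every larger ratio below $1/2$, where the new master improves on the binomial bound.

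## 1 Introduction

Consider a sequence of trials in which each member of a pool of $n$ algorithms predicts a bit. A deterministic *master* sees these predictions, makes its own, and is then told the correct label. The only assumption is that some member errs at most $m$ times. Let $\mathrm{opt}(n,m)$ be the smallest worst-case number of mistakes attainable by a master that knows $m$.

The main theorem of Littlestone and Warmuth [LW94] bounds the mistakes of their Weighted Majority Algorithm *WM*, for $0<\beta<1$, by
$$\frac{\log n+m\log\frac1\beta}{\log\frac2{1+\beta}}. \tag{1.1}$$
Put
$$w_j(i)=2^{-j}\sum_{l\le i}\binom jl,\qquad S(q,m)=\frac1{w_q(m)}.$$
The Binomial Weighting algorithm *BW* of Cesa-Bianchi, Freund, Helmbold and Warmuth [CFHW96] improves (1.1) to
$$D(n,m)=\max\{q:S(q,m)\le n\}.$$
To our knowledge this is the best published bound when $m=O(\log n)$.

In this paper we ask for $\mathrm{opt}(n,m)$ itself. Equivalently, we ask for the thresholds
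$$F(q,m)=\min\{n:\mathrm{opt}(n,m)\ge q\}.$$
The binomial bound says that $F\ge S$. It ignores the fact that pool members are indivisible, which matters when few mistakes remain. We build this fact into the weights.

The *level* of a member is $m$ minus the number of errors it has made on trials where the master erred. A member whose level becomes negative is dropped. A *position* records the number of members at each level. It is *$j$-forcing* if an adversary can obtain $j$ more mistakes from it; Section 2 makes this precise. A *$J$-weighting* is a nondecreasing function $v$ from levels to $[0,1]$ that gives every $J$-forcing position total weight at least 1. We extend it to $j\ge J$ by
$$v_J=v,\qquad v_j(i)=\tfrac12\big(v_{j-1}(i)+v_{j-1}(i-1)\big). \tag{1.2}$$

**Weighted Majority with Endgame (WME):** *Given $n$, $m$ and a parameter $J$, find the least $q$ such that $nv_q(m)<1$ for some $\min(J,q)$-weighting $v$. Suppose that $q-j$ mistakes have been made. If $j>J$, each member at level $i$ votes with weight $v_{j-1}(i)-v_{j-1}(i-1)$, and the heavier side determines the prediction. If $j\le J$, predict so that a mistake would leave a position that is not $(j-1)$-forcing.*

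Write $M_J(n,m)=q-1$. We prove the following.

1. For all $n$ and $m$, *WME* makes at most $M_J(n,m)\le D(n,m)$ mistakes.
2. There is a continuous function $\theta:[0,\frac12)\to[1,\infty)$ such that $F(q,m)/S(q,m)\to\theta(f)$ whenever $q\to\infty$ and $m/q\to f$.
3. For every $\kappa$ and $\epsilon$ there is a constant $J$ with the following property. For large $n$ and $m\le\kappa\log_2n$, the bound $M_J(n,m)$ equals $\mathrm{opt}(n,m)$ for all but a fraction $\epsilon$ of pool sizes. For the remaining sizes it is one larger.
4. With $f^*=(3-\sqrt5)/4$, we have $\theta(f^*)=1$ and $\theta>1$ on $(f^*,\frac12)$. The ratio $f^*$ corresponds to $m\approx0.644\log_2n$.

Like *BW*, and like *WM* with its best $\beta$, the new master needs to know $m$. We prove optimality only for $m=O(\log n)$. In that range our results also show that no master can save more than a bounded number of mistakes over $D(n,m)$. The function $\theta$ can be computed to any precision, but we have no closed form for it.

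Section 2 proves the mistake bound, and Section 3 defines $\theta$. Sections 4 and 5 construct the matching adversary. Linear programming duality gives only a probability distribution on forcing positions, and the main step is to imitate this distribution starting from a single position. Section 6 deduces optimality, and Section 7 compares the new weights with the binomial ones.

Vovk [Vov98] showed that the two coefficients in (1.1) cannot both be improved. In [CFHW96], *BW* is shown to be optimal up to an additive constant when $m$ is very small compared with $n$. Divisible experts are studied in [ALW06], and randomized masters in [BP19, FHMM23]. The backward averaging (1.2) is the device used for *BW* and for drifting games [Sch01].

The number $F(q,m)$ is also the threshold of the pathological liar game, or the least size of an adaptive covering code. Ellis, Ponomarenko and Yan [EPY05] proved that $F/S\to1$ for fixed $m$. For $m=\lfloor fq\rfloor$, Cooper and Ellis [CE10] proved $F/S=O(\sqrt{\log\log q})$; result 2 replaces this estimate by the exact limit. Splitting a position as evenly as possible is a standard strategy [SW92, CE10], and completing an almost perfect cover is a standard pattern of argument [Röd85]. The constant $f^*$ and both combinatorial ideas of Section 7 come from Berlekamp's work on codes with feedback [Ber68].

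**Notations and assumptions:** A position is a finitely supported function $x$ from levels $0,1,2,\dots$ to nonnegative integers. A *fractional* position is any summable nonnegative function on the levels. The position $e_i$ has one member, at level $i$. We write $\langle v,x\rangle=\sum_iv(i)x(i)$ and take weights to be zero at negative levels. The *tails* of $x$ are $\bar x(i)=\sum_{l\ge i}x(l)$, and $x$ *dominates* $x'$ if $\bar x\ge\bar x'$. We use the operators $(Rx)(i)=x(i+1)$ and $L=(1+R)/2$. Inequalities, floors and square roots of functions are pointwise, and $0^0=1$.

## 2 Proving Mistake Bounds from Weightings

In one *round* the adversary splits the position as $x=a+b$. The members in $a$ predict 0 and those in $b$ predict 1. Label 0 produces the position $a+Rb$, and label 1 produces $b+Ra$.

A strategy for $j$ rounds gives each member a prediction after each history of labels. A member at level $i$ *covers* the label strings on which it errs at most $i$ times. Its error pattern and the label string determine each other, so it covers a fraction $w_j(i)$ of $\{0,1\}^j$.

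We say that $x$ covers $U\subseteq\{0,1\}^j$ if, under some strategy, every string in $U$ is covered by a member. The position is $j$-forcing if it covers $\{0,1\}^j$. Three facts are immediate.

- **(a)** If $x$ covers $U$, so does any position dominating $x$. If also $x'$ covers $U'$, then $x+x'$ covers $U\cup U'$.
- **(b)** A position is 0-forcing exactly when it is nonzero. For $j\ge1$, it is $j$-forcing exactly when some split has two $(j-1)$-forcing outcomes.
- **(c)** The two outcomes of any split, integral or fractional, have average $Lx$.

**Lemma 2.1:** *$\mathrm{opt}(n,m)\ge q$ if and only if $ne_m$ is $q$-forcing.*

**Proof.** If it is forcing, the adversary follows a covering strategy and contradicts the master in each of $q$ trials. Some member errs at most $m$ times.

If a position is not $j$-forcing, then by (b) every split has a label whose outcome is not $(j-1)$-forcing. The master predicts the other label, and changes the position only after a mistake. Starting from a position $ne_m$ that is not $q$-forcing, $q$ mistakes would lead to the zero position. This is impossible because the good member is never dropped. □

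By (1.2), $\langle v_j,x\rangle=\langle v_{j-1},Lx\rangle$. Together with (b) and (c), this shows that each $v_j$ is a $j$-weighting. The binomial weights $w_j$ arise in this way from $w_0\equiv1$.

Suppose that a function $u\ge0$ satisfies $\langle u,x\rangle\ge1$ for all $J$-forcing $x$. Raising levels preserves forcing, so
$$v(i)=\min\Big(1,\ \inf_{l\ge i}u(l)\Big) \tag{2.1}$$
is a $J$-weighting, and $v\le u$.

For $J$ rounds all levels $i\ge J$ are equivalent, and a cover never needs more than $2^J$ members. The $J$-weightings therefore form a polytope depending only on $J$, and the last $J$ mistakes can be handled by a table depending only on $J$. For fixed $J$, once the weights are tabulated, *WME* uses $O(n)$ arithmetic operations per trial.

**Theorem 2.1:** *If some member of the pool makes at most $m$ mistakes, then WME makes at most $M_J(n,m)$ mistakes. Moreover $M_J(n,m)\le D(n,m)$, and $D(n,m)$ is at most (1.1) for every $\beta$.*

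**Proof.** Initially $\langle v_q,x\rangle<1$. Suppose that $j>J$ and $\langle v_j,x\rangle<1$. The $v_{j-1}$-weights of the two outcomes average to $\langle v_j,x\rangle$, and their difference is
$$\sum_i\big(a(i)-b(i)\big)\big(v_{j-1}(i)-v_{j-1}(i-1)\big).$$
So *WME* predicts the label with the heavier outcome, and a mistake leaves weight less than 1. When the endgame begins the position is therefore not forcing. The proof of Lemma 2.1 then excludes a $q$th mistake.

The choice $v=w_{\min(J,q)}$ gives $M_J\le D$. The last assertion follows from $w_q(m)\le\beta^{-m}\big(\frac{1+\beta}2\big)^q$. □

## 3 Choosing the Weights

For $0\le f<\frac12$ put
$$\rho=\frac f{1-f},\qquad A=2(1-f),\qquad g_j(i)=A^j(1-\rho)\rho^i.$$
Then $\bar g_j(i)=A^j\rho^i$ and $Lg_j=g_{j-1}$. Thus $\langle v_j,g_j\rangle$ does not depend on $j$, and $\langle w_j,g_j\rangle=1$. Define
$$\frac1{\theta_J(f)}=\min\{\langle v,g_J\rangle: v\text{ is a }J\text{-weighting}\},\qquad \theta(f)=\lim_{J\to\infty}\theta_J(f).$$
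The minimum is positive, since $2^Je_0$ is $J$-forcing and so $v(0)\ge2^{-J}$. The same observation gives $\theta(0)=1$. Each $\theta_J$ is continuous, and $1=\theta_0\le\theta_1\le\cdots$. We will see that $\theta$ is finite.

Let $f>0$, and let $b_k$ be the probability mass function of the binomial distribution with parameters $k$ and $f$. For $k\ge j$, direct substitution gives
$$(L^{k-j}e_l)(i)=\frac{g_j(i)}{g_k(l)}\,b_{k-j}(l-i). \tag{3.1}$$
Hence, for a $J$-weighting $v$,
$$g_k(l)v_k(l)=\sum_ig_J(i)v(i)\,b_{k-J}(l-i).$$
Let $\nu_k$ be the normal density with mean $fk$ and variance $f(1-f)k$. The local limit theorem says that $b_k(l)=\nu_k(l)+o(k^{-1/2})$, uniformly in $l$ and for $f$ in compact subsets of $(0,\frac12)$. For fixed $v$ we ob&#116;ain, with the same uniformity,
$$g_k(l)v_k(l)=\langle v,g_J\rangle\,\nu_k(l)+o(k^{-1/2}). \tag{3.2}$$
In particular $\pi_k=g_kw_k$ satisfies $\pi_k=\nu_k+o(k^{-1/2})$. It is a probability distribution, namely the convolution of $b_k$ with $g_0$.

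For $q\ge J$ let $T_J(q,m)=1/\min_vv_q(m)$, the minimum being over $J$-weightings. Theorem 2.1 gives $F\ge T_J\ge S$.

**Lemma 3.1:** *If $q\to\infty$ and $m/q\to f<\frac12$, then $\liminf T_J(q,m)/S(q,m)\ge\theta_J(f)$.*

**Proof.** For $f=0$ this follows from $T_J\ge S$. Otherwise let $v$ attain the minimum defining $\theta_J(f)$. Applying (3.2) with parameter $m/q$ gives $v_q(m)/w_q(m)\to1/\theta_J(f)$. □

## 4 Completing a Cover

In this section and the next, $f\in(0,\frac12)$ is fixed and constants may depend on it. We introduce a family of positions that can cover any small set cheaply. We then show that the adversary can reach these positions from the initial one.

**Lemma 4.1:** *Suppose that positions $x,x^0,x^1$ satisfy $\bar x^0,\bar x^1\le\bar x$ and $\bar x^0+\bar x^1\le\bar x+R\bar x$. Then some split of $x$ has outcomes dominating $x^0$ and $x^1$ respectively.*

**Proof.** Take $a(i)=\max(0,\bar x^0(i)-\bar x(i+1))$, which is at most $x(i)$. The tails of the outcomes are $\bar x(i+1)+a(i)\ge\bar x^0(i)$ and $\bar x(i)-a(i)\ge\bar x^1(i)$. □

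Put $d=\frac12-f$, so that $A=1+2d$ and $A\rho=1-2d$. Define
$$\lambda=\frac{\sqrt{1+2d}+\sqrt{1-2d}}2,\qquad \lambda'=\frac{\sqrt{1+d}+\sqrt{1-d}}2,\qquad B=\frac1{\lambda'-\lambda}.$$
Then $\lambda<\lambda'<1$ and $B\ge1/(1-\lambda)$, and
$$L\sqrt{g_j}=\lambda\sqrt{g_{j-1}}. \tag{4.1}$$
The function $\varphi(G)=\max(0,G-B\sqrt G)$ is convex and nondecreasing, and $\varphi(0)=0$. For $t\ge0$, let $\Gamma_j(t)$ be the position whose tails are $\lfloor\varphi(tA^j\rho^i)\rfloor$. Since $\varphi$ is superadditive, $\Gamma_j(t+t')$ dominates $\Gamma_j(t)+\Gamma_j(t')$.

**Lemma 4.2:** *If $U\subseteq\{0,1\}^j$ has density $p$, then $\Gamma_j(4B^2p^d)$ covers $U$.*

**Proof.** We first show that for $|s|\le d$, some split of $\Gamma_j(t)$ has outcomes dominating $\Gamma_{j-1}((1+s)t)$ and $\Gamma_{j-1}((1-s)t)$.

Fix $i$ and put $G=tA^{j-1}\rho^i$. The tails of $\Gamma_j(t)$ at $i$ and $i+1$ are $\lfloor\varphi((1\pm2d)G)\rfloor$. The required tails at $i$ are $\lfloor\varphi((1\pm s)G)\rfloor$. The first condition of Lemma 4.1 holds by monotonicity, and so does the second if a required tail is zero. Otherwise $G\ge B^2\ge1$, and
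$$\sum_\pm\varphi((1\pm2d)G)-\sum_\pm\varphi((1\pm s)G)\ge2B(\lambda'-\lambda)\sqrt G\ge2.$$
This pays for the two floors.

Now use induction on $j$. The case $j=0$ holds because $\varphi(4B^2)\ge1$. For $j\ge1$, the two values of the first label leave conditional densities $(1\pm u)p$ with $|u|\le1$. Since $(1\pm u)^d\le1\pm du$, the split with $s=du$ suffices. □

Taking $p=1$ shows that $\Gamma_J(4B^2)$ is forcing. Weightings are nondecreasing, so each satisfies $1\le4B^2\langle v,g_J\rangle$. Hence $\theta(f)\le4B^2$.

**Lemma 4.3:** *Fix $Q$ and $t'>t>0$. Let $q\to\infty$, $m/q\to f$ and $n/S(q,m)\to t'$. For large $q$, the adversary can take $ne_m$ in $q-Q$ rounds to a position dominating $\Gamma_Q(t)$, whatever the labels.*

**Proof.** The tails of $L^{q-j}(ne_m)$ are $G_j(i)=nw_{q-j}(m-i)$. Put $N_q=G_q$ and $N_j=\lfloor LN_{j+1}\rfloor$, so that $N_j\le G_j$. By Lemma 4.1, the adversary can ensure tails at least $N_j$ when $j$ rounds remain. The floor defining $N_j$ loses at most $\min(1,G_j)\le\sqrt{G_j}$. Thus, for any values of the parameters,
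$$N_Q\ge G_Q-\sum_{j=Q}^{q-1}L^{j-Q}\sqrt{G_j}. \tag{4.2}$$

Let a tilde indicate the parameter $m/q$ in place of $f$. Then
$$G_j(i)=\frac n{S(q,m)}\,\tilde A^j\tilde\rho^{\,i}\,\frac{\tilde\pi_{q-j}(m-i)}{\tilde\pi_q(m)}.$$
By (3.2), the last quotient tends to 1 for fixed $i$ and $j$. For all $i$ and $j\le q$ it is $O(\sqrt{q/(q-j+1)})=O(\sqrt{j+1})$. By (4.1), for fixed $i$ the $j$th term in (4.2) is $O((j+1)^{1/4}\tilde\lambda^j)$.

Dominated convergence now gives, with $G=t'A^Q\rho^i$,
$$\liminf N_Q(i)\ge G-\frac{\sqrt G}{1-\lambda}\ge G-B\sqrt G.$$
This exceeds $\varphi(tA^Q\rho^i)$ at each of the finitely many $i$ where the latter is positive. □

## 5 Imitating a Random Position

We next show that any multiple of $g_Q$ larger than $\theta g_Q$ nearly covers everything. The adversary privately plays a second game from a random forcing position, and gradually assigns real members to imitate the members of that game. The rate of assignment is proportional to $1/j$ when $j$ rounds remain. This is slow enough that the unassigned members can replenish the levels being drawn on. Since $\sum1/j$ diverges, there is still time to finish.

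**Theorem 5.1:** *Let $t>\theta(f)$ and $p>0$. For all large $Q$, the position $\Gamma_Q(t)$ covers a subset of $\{0,1\}^Q$ of density at least $1-p$.*

**Proof.** Write $\theta=\theta(f)$. Choose $\eta\in(0,1)$ such that
$$(1+\sqrt\eta)(1+2\eta)\theta\le t,\qquad 5\theta\sqrt\eta\le p/2.$$
Choose $J$ with $\theta/\theta_J\le1+\eta$, and a $J$-weighting $v$ with $\langle v,g_J\rangle=1/\theta_J$. By Chebyshev's inequality there is a $K$ such that the windows
$$I_j=\{i:|i-fj|\le K\sqrt j\}$$
satisfy $\pi_j(I_j)\ge1-\eta$ for all $j\ge1$.

By (3.2) there are constants $C$, $H\ge2$ and $j_0>J$ for which the following hold whenever $k\ge j\ge j_0$, $i\in I_j$ and $l\in I_k$:
$$w_j(i)\le2\theta v_j(i), \tag{5.1}$$
$$\frac{b_{k-j}(l-i)}{g_k(l)v_k(l)}\le
\begin{cases}C\sqrt{k/(k-j+1)}&\text{always},\\ (1+\eta)\theta&\text{if }k\ge Hj.\end{cases} \tag{5.2}$$
Indeed, on $I_k$ the denominator is $(1+o(1))\nu_k(l)/\theta_J$, which has order $k^{-1/2}$. The numerator is $O((k-j+1)^{-1/2})$. If $k\ge Hj$, the standardized arguments of $\nu_{k-j}(l-i)$ and $\nu_k(l)$ are bounded and differ by $O(K/\sqrt H)$, and the ratio of the variances is $1-O(1/H)$. We remain free to increase $j_0$.

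*The second game.* Let $Q>j_0$. Consider the linear program that minimizes
$$\sum_{i<Q}g_Q(i)u(i)+\bar g_Q(Q)u(Q)$$
over $u\ge0$. Its constraints are $\langle u,x\rangle\ge1$ for the $Q$-forcing positions $x$ with at most $2^Q$ members, all at levels at most $Q$. By (2.1) its value is $1/\theta_Q$.

An optimal dual solution, normalized, is a probability distribution on these positions. Its mean is at most $\theta_Qg_Q(i)$ at each level $i<Q$, and at most $\theta_Q\bar g_Q(Q)$ at level $Q$. Raise each member at level $Q$ by a random amount with distribution $g_0$. We get a random $Q$-forcing position $X_Q$ with $\mathbf EX_Q\le\theta g_Q$.

Play a covering strategy from $X_Q$ against independent uniform labels. Let $X_j$ be the position when $j$ rounds remain. It is $j$-forcing, and (c) gives $\mathbf EX_j\le\theta g_j$. For $j\ge j_0$, the variable $V_j=\langle v_j,X_j\rangle$ therefore satisfies $V_j\ge1$ and $\mathbf EV_j\le1+\eta$. Markov's inequality, applied to $V_j-1$, gives
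$$\mathbf E\big[V_j\,\mathbf 1\{V_j>1+\sqrt\eta\}\big]\le2\sqrt\eta.$$
Let $Y_j$ be the restriction of $X_j$ to $I_j$ if $V_j\le1+\sqrt\eta$, and let $Y_j=0$ otherwise. Using (5.1),
$$\langle v_j,Y_j\rangle\le1+\sqrt\eta,\qquad \mathbf E\langle w_j,X_j-Y_j\rangle\le\theta\eta+4\theta\sqrt\eta\le p/2. \tag{5.3}$$

*A fractional strategy.* Put $\Lambda=\sum_{j_0<j\le Q}1/j$ and $\alpha_j=1/(\Lambda j)$. Take $Q$ so large that $2C\sqrt H/\Lambda\le\eta$.

Against the same labels, we maintain a fractional position $Z_j=P_j+W_j$, made of an idle part $P_j$ and a working part $W_j$. Initially $P_Q=tg_Q$ and $W_Q=0$. When $j>j_0$ rounds remain, do the following:

1. Transfer $\alpha_jY_j$ from the idle part to the working part.
2. Split the idle part into equal halves.
3. At each level, split the working part in the same proportions as $X_j$.

We must check that the transfer is possible. If all earlier transfers were possible, then $P_j\ge0$ and
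$$P_j-\alpha_jY_j=tg_j-\sum_{k=j}^Q\alpha_kL^{k-j}Y_k.$$
Outside $I_j$ nothing is transferred. For $i\in I_j$, equations (3.1), (5.2) and (5.3) give
$$
\begin{aligned}
\frac1{g_j(i)}\sum_{k=j}^Q\alpha_k(L^{k-j}Y_k)(i)
&\le(1+\sqrt\eta)\Big((1+\eta)\theta+\frac C\Lambda\sum_{j\le k<Hj}\frac1{\sqrt{k(k-j+1)}}\Big)\\
&\le(1+\sqrt\eta)\Big((1+\eta)\theta+\frac{2C\sqrt H}\Lambda\Big)\le t.
\end{aligned}
$$
So the transfer is possible on every history.

By induction $W_j+\alpha_jY_j\le\big(\sum_{k=j}^Q\alpha_k\big)X_j$. Hence the third step is well defined, and $W_{j_0}\le X_{j_0}$. By (c), splitting preserves expected binomial weight. It follows that $\mathbf E\langle w_j,X_j\rangle$ does not depend on $j$, and that
$$\mathbf E\langle w_{j_0},W_{j_0}\rangle=\sum_j\alpha_j\mathbf E\langle w_j,Y_j\rangle.$$
Since $\sum_j\alpha_j=1$, inequality (5.3) yields
$$\mathbf E\langle w_{j_0},X_{j_0}-W_{j_0}\rangle\le p/2. \tag{5.4}$$

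*Rounding.* We maintain an integral position $z_j\le Z_j$, starting with $z_Q=\min(\Gamma_Q(t),\lfloor tg_Q\rfloor)$. Members set aside from it may predict arbitrarily. From
$$G-(B+1)\sqrt G\le\lfloor\varphi(G)\rfloor\le G$$
we get $Z_Q-z_Q=O(\sqrt{g_Q})$.

Suppose the fractional split is $Z_j=a+b$. Keep $\min(z_j,\lfloor a\rfloor+\lfloor b\rfloor)$, and split it into integral parts bounded by $a$ and $b$. This ensures $z_{j-1}\le Z_{j-1}$. The amount set aside is at most $\min(2,Z_j)\le\sqrt{2Z_j}$.

By (c), $\mathbf EZ_j=tg_j$. Jensen's inequality and (4.1) bound the expected binomial weight set aside in this round by
$$\sqrt{2t}\,\langle w_j,\sqrt{g_j}\rangle=\sqrt{2t}\,\lambda^j\sum_i\sqrt{g_0(i)}=O(\lambda^j).$$
Apart from these additions, the difference $Z_j-z_j$ itself evolves by fractional splits. Hence
$$\mathbf E\langle w_{j_0},Z_{j_0}-z_{j_0}\rangle=O(\lambda^{j_0}),$$
with a constant depending only on $f$ and $t$. We choose $j_0$, before choosing $Q$, to make this at most $p/2$.

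*The last rounds.* For the final $j_0$ rounds, let the members of $\min(z_{j_0},X_{j_0})$ copy distinct members of $X_{j_0}$ at the same levels. A string is left uncovered only if it is covered by a member of $X_{j_0}$ that has no copy. The members without copies form a position bounded by
$$(X_{j_0}-W_{j_0})+(Z_{j_0}-z_{j_0}).$$
By the union bound, (5.4) and the rounding estimate, the expected uncovered fraction is at most $p$. Some value of $X_Q$ does at least as well as this average, and fixing it gives the required strategy. □

**Corollary 5.1:** *If $t>\theta(f)$, then $\Gamma_Q(t)$ is $Q$-forcing for all large $Q$.*

**Proof.** Choose $t_1\in(\theta(f),t)$ and $p>0$ with $4B^2p^d\le t-t_1$. By Theorem 5.1, $\Gamma_Q(t_1)$ covers all but a set of density at most $p$. By Lemma 4.2, $\Gamma_Q(t-t_1)$ covers that set. The position $\Gamma_Q(t)$ dominates their sum. □

## 6 Optimality

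**Theorem 6.1:** *If $q\to\infty$ and $m/q\to f\in[0,\frac12)$, then $F(q,m)/S(q,m)\to\theta(f)$. The function $\theta$ is continuous.*

**Proof.** Lemma 3.1, applied for every $J$, gives $\liminf F/S\ge\theta(f)$.

Suppose $f>0$ and $t'>t>\theta(f)$. Fix $Q$ such that $\Gamma_Q(t)$ is forcing. By Lemma 4.3, the position $\lceil t'S\rceil e_m$ is $q$-forcing for large $q$. Thus $\limsup F/S\le\theta(f)$.

Now suppose $f=0$. Fix $\epsilon\in(0,1)$, and put $n=\lceil(1+\epsilon)S\rceil$ and $r=m/(q-m)$. For $l\le m$ we have $w_q(l-1)\le rw_q(l)$. Also $w_{q-j}\le2^jw_q$ and $n\le3S$. In the notation of (4.2), it follows that $G_j(i)\le3\cdot2^jr^i$.

The binomial weight of the position with tails $N_Q$ is $(L^QN_Q)(0)$. Once $r\le1/100$, inequality (4.2) shows that this weight is at least
$$1+\epsilon-\sqrt3\sum_{j\ge Q}\Big(\frac{1+\sqrt r}{\sqrt2}\Big)^j\ \ge\ 1+\epsilon-\sqrt3\sum_{j\ge Q}0.8^j.$$
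Fix $Q$ so that the right side is at least 1. For large $q$ we have $G_Q(1)<1$, so this position has all its members at level 0. It therefore has at least $2^Q$ members and is forcing. Since $S\to\infty$, we get $\limsup F/S\le1+\epsilon$.

For continuity, let $f_k\to f$. By what has been proved, there are $q_k\ge k$ and $m_k$ such that $m_k/q_k$ is within $1/k$ of $f_k$ and $F(q_k,m_k)/S(q_k,m_k)$ is within $1/k$ of $\theta(f_k)$. Applying the first assertion to this sequence gives $\theta(f_k)\to\theta(f)$. □

For $f>0$ the proof gives two expressions for the same number:
$$\theta(f)=\sup_J\theta_J(f)=\inf\{t:\Gamma_Q(t)\text{ is }Q\text{-forcing for some }Q\}.$$
For rational $f$, finite computations thus approach $\theta(f)$ from both sides.

**Theorem 6.2:** *For all $\kappa,\epsilon>0$ there are $J$ and $n_0$ such that the following hold.*

1. *If $n\ge n_0$ and $m\le\kappa\log_2n$, then*
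$$\mathrm{opt}(n,m)\le M_J(n,m)\le\min\big\{\mathrm{opt}(n,m)+1,\ \mathrm{opt}(\lfloor(1+\epsilon)n\rfloor,m)\big\}.$$
2. *If $N\ge n_0$ and $m\le\kappa\log_2N$, then $M_J(n,m)=\mathrm{opt}(n,m)$ for all but at most $\epsilon N$ integers $n\in[N,2N]$.*

**Proof.** For $n\ge2$ we have $\mathrm{opt}(n,m)\ge2m+\lfloor\log_2n\rfloor$ [LW94, Theorem 8.1]. The adversary halves the error-free members until two remain, and then sets these against each other for $2m+1$ rounds. Consequently every $q\ge\mathrm{opt}(n,m)$ is large when $n$ is, and satisfies $m/q\le f_1$, where $f_1=2\kappa/(4\kappa+1)<\frac12$.

Fix $\gamma$ with $1<\gamma<2(1-f_1)$, and fix $\delta$ with $0<\delta<\min(\epsilon,\gamma-1)$. By Dini's theorem, $\theta_J\to\theta$ uniformly on $[0,f_1]$. Also $S(q+1,m)\ge2(1-m/q)S(q,m)$. By Lemma 3.1, Theorem 6.1 and compactness, there is a $J$ such that
$$F(q,m)\le(1+\delta)T_J(q,m),\qquad F(q+1,m)\ge\gamma F(q,m)$$
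for all large $q$ and all $m\le f_1q$.

Take $q=M_J(n,m)$, which is at least $\mathrm{opt}(n,m)$ by Theorem 2.1. The minimality in the definition of *WME* gives $n\ge T_J(q,m)$. Hence $F(q,m)\le(1+\delta)n$, and so $q\le\mathrm{opt}(\lfloor(1+\epsilon)n\rfloor,m)$. If $q>\mathrm{opt}(n,m)$, then
$$F(q-1,m)\le\frac{F(q,m)}{1+\delta}\le n<F(q,m), \tag{6.1}$$
so $q=\mathrm{opt}(n,m)+1$. This proves part 1.

If (6.1) holds for some $n\in[N,2N]$, then $F(q,m)\in(N,4N]$. This allows at most $1+\log_\gamma4$ values of $q$, each accounting for at most $4\delta N$ values of $n$. A sufficiently small $\delta$ gives part 2. □

## 7 Comparison with Binomial Weights

Recall that $f^*=(3-\sqrt5)/4$. The next lemma is a form of Berlekamp's translation argument [Ber68].

**Lemma 7.1:** *Suppose that three members have level at least $i$. Under any strategy for $3i+1$ rounds, some string is covered by two of them.*

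**Proof.** Choose labels agreeing with the majority of the three, until one of them has erred $i+1$ times. Each such round causes at most one error among them. If this stage never ends, all three cover the resulting string.

Otherwise, suppose that the other two have made $e$ errors in total. At most $2i-e$ rounds remain. When these two agree, follow them. When they disagree, contradict one that has made fewer than $i$ errors. Both finish with at most $i$ errors. □

**Theorem 7.1:** *$\theta(f)>1$ for $f^*<f<\frac12$, and $\theta(f^*)=1$.*

**Proof.** Let $j=3i+1$, and fix a covering strategy for a $j$-forcing position $x$. Form $\lfloor\bar x(i)/3\rfloor$ disjoint triples of members at levels at least $i$. Assign to each triple a string given by Lemma 7.1. A string assigned to $s\ge1$ triples is covered at least $2s\ge1+s$ times. Counting coverings gives
$$\langle w_j,x\rangle\ge1+2^{-j}\lfloor\bar x(i)/3\rfloor\ge1+\xi(\bar x(i)-2),\qquad\text{where }\xi=\frac1{3\cdot2^j}.$$
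We may therefore apply (2.1) to the nonnegative function
$$u(l)=\frac{w_j(l)-\xi\,\mathbf 1\{l\ge i\}}{1-2\xi}.$$
This gives
$$\theta(f)\ge\frac{1-2\xi}{1-\xi A(A^3\rho)^i}.$$
Now $A^3\rho-1=(2f-1)(4f^2-6f+1)$, which is positive for $f^*<f<\frac12$. For large $i$ we then have $A(A^3\rho)^i>2$, and so $\theta(f)>1$.

For $f=f^*$ we use Berlekamp's table of positions [Ber68], which we verify by means of power series. Here $\rho=\sqrt5-2$, $A^3\rho=1$ and $A^2(1-\rho)=2$. Let
$$h(z)=\frac{1-2z}{1-4z-z^2}=\sum_{k\ge0}\frac{\rho^{-k}+(-\rho)^k}2z^k.$$
Its coefficients are positive integers. Set $a_{-2}=b_{-2}=2h$ and $a_{-1}=b_{-1}=(1+z)h$. For $s\ge0$ define
$$a_s-1=z(a_{s-1}+a_{s-2}-2),\qquad b_s=z(b_{s-1}+b_{s-2}).$$
The series $a_s-1$ and $b_s$ have nonnegative integer coefficients. With $c_s=a_s+b_s$, we claim that
$$a_s+zb_s=c_{s+1}\quad(s\ge-2),\qquad b_s+za_s=zc_{s-2}\quad(s\ge0). \tag{7.1}$$
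The first identity is immediate for $s=-2$. For $s=-1$ it reduces to $(1-4z-z^2)h=1-2z$. It then holds for all $s$, since both sides, less 1, satisfy the same two-term recurrence. The second identity follows from the first and from $c_{s+1}-c_s=z(c_s-c_{s-2})$.

We show by induction on $j$ that $c_s(R)e_k$ is $j$-forcing whenever $k\ge0$, $s\ge-2$ and $j=3k-s\ge0$. For $j=0$ the position is nonzero. For $j\ge1$, split it into $a_s(R)e_k$ and $b_s(R)e_k$. By (7.1) one outcome is $c_{s+1}(R)e_k$. If $s<0$ the other outcome is the same. If $s\ge0$ then $k\ge1$, and the other outcome is $c_{s-2}(R)e_{k-1}$. Each of these is $(j-1)$-forcing by induction.

Take $s=-2$, so that $j=3k+2$. The position has $g_j(i)+2(-\rho)^{k-i}$ members at each level $i\le k$, and none above. Every $J$-weighting $v$ therefore satisfies, for large $k$,
$$1\le\langle v,g_J\rangle+2(k+1)v_j(k).$$
Since $v_j(k)\le w_{3k+2-J}(k)$ decreases exponentially in $k$, we get $\langle v,g_J\rangle\ge1$. Thus $\theta_J(f^*)=1$ for every $J$. □

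**Corollary 7.1:** *For each $f\in(f^*,\frac12)$ there are $J$ and $c>0$ with the following property. For large $q$, with $m=\lfloor fq\rfloor$, every $n$ between $S(q,m)$ and $(1+c)S(q,m)$ satisfies $M_J(n,m)<D(n,m)$.*

**Proof.** Choose $J$ and $c$ with $1+c<\theta_J(f)$. By Lemma 3.1, $n<T_J(q,m)$ for large $q$. Hence $M_J(n,m)<q\le D(n,m)$. □

## 8 Conclusion

When $m=O(\log n)$, weighted voting followed by an endgame of bounded length is as good as any deterministic master, for almost all pool sizes. Table 8.1 compares the masters discussed here.

| Master | Weights | Largest pool for which the bound excludes $q$ mistakes |
|---|---|---|
| *WM*, best $\beta$ | exponential | $\Theta(S/\sqrt q)$ |
| *BW* | binomial | $(1+o(1))S$ |
| *WME*, $J\to\infty$ slowly | from a linear program | $(\theta(f)+o(1))S$ |
| best deterministic master | unrestricted | $(\theta(f)+o(1))S$ |

Table 8.1: Mistake bounds for $m=\lfloor fq\rfloor$ and $0<f<\frac12$, with $S=S(q,m)$.

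We have shown that $f^*$ is the largest ratio at which $\theta=1$. We conjecture, but have not proved, that $\theta=1$ throughout $[0,f^*]$. Our constants deteriorate as $f$ approaches $\frac12$, so the argument does not give the exact threshold when $m/\log n\to\infty$. It would also be useful to know how quickly $\theta_J$ converges, since this decides how long the endgame must be.

## References

[ALW06] J. Abernethy, J. Langford, and M. K. Warmuth. Continuous experts and the Binning algorithm. In *Proceedings of COLT*, 2006.

[Ber68] E. R. Berlekamp. Block coding for the binary symmetric channel with noiseless, delayless feedback. In *Error Correcting Codes*, pages 61–85. Wiley, 1968.

[BP19] S. Brânzei and Y. Peres. Online learning with an almost perfect expert. *Proceedings of the National Academy of Sciences*, 116, 2019.

[CE10] J. N. Cooper and R. B. Ellis. Linearly bounded liars, adaptive covering codes, and deterministic random walks. *Journal of Combinatorics*, 1, 2010. arXiv:0909.0029.

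[CFHW96] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[EPY05] R. B. Ellis, V. Ponomarenko, and C. H. Yan. The Rényi–Ulam pathological liar game with a fixed number of lies. *Journal of Combinatorial Theory, Series A*, 112, 2005. arXiv:math/0407504.

[FHMM23] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Proceedings of COLT*, 2023. arXiv:2302.13849.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994. Also Technical Report UCSC-CRL-91-28, revised 1992.

[Röd85] V. Rödl. On a packing and covering problem. *European Journal of Combinatorics*, 6:69–78, 1985.

[Sch01] R. E. Schapire. Drifting games. *Machine Learning*, 43:265–291, 2001.

[SW92] J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1:81–93, 1992.

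[Vov98] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173, 1998.
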